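# Sharp parameter ranges for perturbed reflected forward–backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Shehu, Li and Qin introduced a self-adaptive perturbed reflected forward–backward algorithm whose step size parameter is restricted to $\mu<1/5$. For inclusions $0\in Ax+Bx$ with $A$ maximal monotone and $B$ monotone and Lipschitz, we show that it converges weakly on every solvable problem if and only if $\mu<1/4$. We then replace the reflection $2x_n-x_{n-1}$ by any fixed linear combination of the last $m+1$ iterates that is exact on arithmetic progressions. No such reflection reaches the range $\mu<1/2$ available without extrapolation, and the best threshold is $\frac12-\frac{\pi^2}{16m}+O(m^{-3/2}\log m)$. If the Lipschitz operator $B$ is required to be monotone only on the domain of $A$, we find the threshold of every reflection, and the best one is exactly $\frac12\cos^{m+1}\frac{\pi}{2m+2}$.

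*MSC:* 47J25, 65K15, 30C10

*Keywords:* Monotone inclusion; Reflected forward–backward algorithm; Self-adaptive step size; Periodic orbit; Extremal polynomial

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. We are concerned with the problem

$$\text{find }x^*\in\mathcal H\text{ with }0\in Ax^*+Bx^*, \tag{IP}$$

in which $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone and $B:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz. We write $J_{\lambda A}=(I+\lambda A)^{-1}$.

The forward–backward method can diverge on (IP), and Tseng [1] repaired it with a second forward step. Malitsky and Tam [2] used instead the forward-reflected-backward iteration

$$x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big), \tag{1}$$

which converges for constant steps with $\lambda L<1/2$. Extending [4], Cevher and Vũ [3] reflected the argument of $B$:

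$$y_n=2x_n-x_{n-1},\qquad x_{n+1}=J_{\lambda A}(x_n-\lambda By_n). \tag{2}$$

They proved convergence for $\lambda L<\sqrt2-1$. To dispense with $L$, Tan, Shehu, Li and Qin [5] kept this $y_n$ and proposed

$$x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_nBy_n-\lambda_{n-1}(Bx_n-By_{n-1})\big), \tag{3}$$

$$\lambda_{n+1}=\min\left\{\frac{\mu\|y_n-x_{n+1}\|}{\|By_n-Bx_{n+1}\|},\ \lambda_n+\xi_n\right\}, \tag{4}$$

where $\xi_n\ge0$ is summable. Their convergence theorem requires $\mu<1/5$, and we know of no published improvement of this bound.

Iteration (3) has the prediction–correction form studied by Jiang and Mokhtari [6]: $By_n$ predicts $Bx_{n+1}$, and the last term compensates for the previous prediction error. The choice $y_n=x_n$ gives (1). Thus $2x_n-x_{n-1}$ is one predictor among many, and a longer one needs no further evaluation of $B$.

Sharp ranges were recently found for related methods. Shehu [7] showed that the constant $1/2$ for (1) cannot be raised, and Soe, Tam and Vetrivel [8] determined the parameter range of the golden ratio algorithm. Both counterexamples are planar rotations. Rule (4) raises a different issue, because it inspects $B$ at a single pair of points, between which a nonlinear operator may vary much less than elsewhere. This leads to our question: *How far can the bound $1/5$ be raised, either for the algorithm as it stands or by a better reflection?*

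We call $y_n$ a *reflection of memory $m$* if it is a fixed linear combination of $x_n,\dots,x_{n-m}$ that equals $x_{n+1}$ on every arithmetic progression. Our answer has three parts.

(i) The algorithm of [5] converges weakly on all solvable problems (IP) exactly when $\mu<1/4$. It fails at every $\mu\ge1/4$ on a one-dimensional variational inequality (Theorems 3.3 and 3.4).

(ii) When $B$ is Lipschitz and is required to be monotone only on $\operatorname{dom}A$, we give a formula for the threshold of each reflection. Its maximum for memory $m$ is $\frac12\cos^{m+1}\frac{\pi}{2m+2}$ (Theorem 3.7).

(iii) When $B$ is Lipschitz and monotone on all of $\mathcal H$, every reflection still has threshold below $1/2$. The best threshold for memory $m$ is $\frac12-\frac{\pi^2}{16m}+O(m^{-3/2}\log m)$, and it equals $3\sqrt3/16$ for $m=2$ (Theorem 3.11 and Example 4.1).

Several ingredients are borrowed. The polynomial extremal problem behind (ii) is due to Halász and was solved by Lachance, Saff and Varga [9]. Our convergence proof combines the basic inequality of Solodov and Svaiter [10] with a frequency-domain estimate of the kind used in control theory (see [11]). Cycles built from roots of unity and completed by interpolation were used against the heavy-ball method in [12]. The main additional step here is the use of a large skew operator, added to $B$ and subtracted from $A$, to make the cycle compatible with a globally monotone $B$.

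Section 2 collects the tools, and Section 3 contains the main results. Section 4 works out two families of reflections, and Section 5 concludes.

## 2. Preliminaries

We denote by $N_C$ the normal cone operator of a closed convex set $C$. Its resolvent is the projection $P_C$.

**Lemma 2.1** ([14, Chapitre II]).

(i) *A monotone operator $A$ is maximal if and only if $I+\lambda A$ is onto for some $\lambda>0$. In that case its graph is sequentially weak–strong closed and $\overline{\operatorname{dom}A}$ is convex.*

(ii) *Every monotone operator $A$ has a maximal monotone extension whose domain lies in the closed convex hull of $\operatorname{dom}A$.*

**Lemma 2.2** ([15]). *Let $\emptyset\ne S\subset\mathcal H$. If $\|x_n-x\|$ converges for each $x\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ has a weak limit in $S$.*

The next lemma is a standard consequence of Kirszbraun's theorem [16], by which a nonexpansive map on a subset of $\mathcal H$ extends to a nonexpansive map on $\mathcal H$.

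**Lemma 2.3.** *If finitely many pairs $(u_i,v_i)$ satisfy $\langle v_i-v_j,u_i-u_j\rangle>0$ for $i\ne j$, then $Bu_i=v_i$ for some Lipschitz, strongly monotone $B:\mathcal H\to\mathcal H$.*

**Proof.** For small $\varepsilon>0$, the pairs $(u_i,v_i-\varepsilon u_i)$ satisfy the same strict inequalities. Hence $u_i\mapsto u_i-\delta(v_i-\varepsilon u_i)$ is nonexpansive for small $\delta>0$. Take a nonexpansive extension $F$ and set $B=\varepsilon I+(I-F)/\delta$. □

Let $\mathbb T$ be the unit circle and $\|\cdot\|_\infty$ the maximum modulus on it. For $m\ge1$, put

$$\mathcal R_m=\Big\{Q(\zeta)=\sum_{j=0}^mq_j\zeta^j:\ q_j\in\mathbb R,\ q_0=1,\ Q(1)=0\Big\},\qquad M_m=\Big(\cos\frac{\pi}{2m+2}\Big)^{-(m+1)}.$$

Then $M_m=1+\pi^2/(8m)+O(m^{-2})$. Part (ii) of the following lemma is the theorem of [9]. We include a proof because we also need the identity in part (i).

**Lemma 2.4.**

(i) *There are $\zeta_j,\sigma_j\in\mathbb T$ and weights $\omega_j>0$, $1\le j\le m$, with $\sum\omega_j=1$, such that every real polynomial $F=\sum_{k=0}^{m+1}f_k\zeta^k$ with $F(1)=0$ satisfies*

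$$\sum_j\omega_j\operatorname{Re}\big(\bar\sigma_jF(\zeta_j)\big)=M_m(f_0+f_{m+1}). \tag{5}$$

*Moreover, $\sum_j\omega_j|1-\sigma_j|=O(m^{-1}\log m)$ as $m\to\infty$.*

(ii) $\min_{Q\in\mathcal R_m}\|Q\|_\infty=M_m$.

**Proof.** (i) Let $r=m+1$, $\alpha=\pi/(2r)$, $\kappa=\cos\alpha$ and $\phi_j=j\pi/r$. Define $t_j\in(0,2\pi)$ by $\kappa\cos(t_j/2)=\cos\phi_j$, and set

$$\zeta_j=e^{it_j},\qquad\sigma_j=e^{ir(t_j/2-\phi_j)},\qquad\omega_j=\frac{\sin^2\phi_j}{r(\sin^2\phi_j-\sin^2\alpha)}.$$

Since $\sin^2\phi_j\ge\sin^22\alpha\ge2\sin^2\alpha$, we have $0<\omega_j\le2/r$.

Write $T_k$ and $U_k$ for the Chebyshev polynomials. The zeros of $U_m$ are the points $\cos\phi_j$, where $U_m'=(-1)^{j+1}r/\sin^2\phi_j$. Let $\psi(u)$ have degree at most $r$ and vanish at $\pm\kappa$. Lagrange interpolation of $\psi(u)/(u^2-\kappa^2)$ at these zeros shows that the coefficient of $u^r$ in $\psi$ is

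$$2^m\sum_j(-1)^j\omega_j\psi(\cos\phi_j).$$

Taking $\psi=T_r$ gives $\sum\omega_j=1$. Next take $\psi(u)=\sum_kf_kT_{|r-2k|}(u/\kappa)$. It vanishes at $\pm\kappa$, its coefficient of $u^r$ is $2^mM_m(f_0+f_r)$, and $\psi(\kappa\cos(t/2))=\operatorname{Re}(e^{-irt/2}F(e^{it}))$. This gives (5).

For $j\le r/2$ we have $0<t_j/2\le\phi_j\le\pi/2$, so

$$\frac2{\pi^2}\,\phi_j\Big(\phi_j-\frac{t_j}2\Big)\le\cos\frac{t_j}2-\cos\phi_j\le1-\kappa\le\frac{\alpha^2}2 .$$

Hence $|1-\sigma_j|\le\pi^3/(16j)$. The last assertion follows from $\sigma_{r-j}=\bar\sigma_j$ and $\omega_j\le2/r$.

(ii) The lower bound follows from (5). For the upper bound, let $\chi(t)=2M_mT_r(\kappa\cos(t/2))$. Then $e^{irt/2}\chi(t)=\Phi(e^{it})$ for a real polynomial $\Phi$ of degree $r$ with $\Phi(0)=1$. The polynomial $Q_m^\star=\Phi-\zeta\Phi'/r$ has degree at most $m$, and

$$Q^\star_m(e^{it})=e^{irt/2}\big(\chi(t)/2+i\chi'(t)/r\big).$$

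As $\chi(0)=\chi'(0)=0$, it belongs to $\mathcal R_m$. Define $\phi(t)\in(0,\pi)$ by $\cos\phi=\kappa\cos(t/2)$. Then $|\phi'|\le1/2$, and so

$$|Q_m^\star|^2=M_m^2(\cos^2r\phi+4\phi'^2\sin^2r\phi)\le M_m^2.\qquad\square$$

## 3. Main results

### 3.1. Weak convergence analysis

> **Algorithm 1** (perturbed splitting with reflection $Q\in\mathcal R_m$)
>
> **Initialization:** Choose $\mu>0$, $\lambda_{-1}=\lambda_0>0$, a summable sequence $\xi_n\ge0$ and $x_0\in\mathcal H$. Put $x_j=y_j=x_0$ for $j<0$.
>
> **Iteration:** For $n\ge0$, set
> $$y_n=x_n-\sum_{j=1}^mq_j(x_{n+1-j}-x_{n-j}), \tag{6}$$
> and compute $x_{n+1}$ and $\lambda_{n+1}$ from (3) and (4). The quotient in (4) is read as $+\infty$ when $By_n=Bx_{n+1}$.

We use the notation

$$d_n=x_{n+1}-x_n,\qquad g_n=x_{n+1}-y_n=\sum_{j=0}^mq_jd_{n-j},\qquad e_n=\lambda_n(By_n-Bx_{n+1}).$$

**Remark 3.1.**

(i) The formula for $g_n$ shows that (6), with $Q\in\mathcal R_m$, describes all reflections of memory $m$.

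(ii) The choice $Q=1-\zeta$ is Algorithm 1 of [5]. The case distinction in the step size rule is printed there as $Bx_n\ne Bx_{n+1}$. We read it as $By_n\ne Bx_{n+1}$, which is what the quotient and the estimate [5, (11)] require.

**Assumption 3.2.** The operator $A$ is maximal monotone, $B:\mathcal H\to\mathcal H$ is Lipschitz, $(A+B)^{-1}(0)\neq\emptyset$, and $B$ is monotone on $\operatorname{dom}A$.

Let $\mathcal M_{\rm dom}$ be the class of problems satisfying Assumption 3.2. Let $\mathcal M$ be the subclass in which $B$ is monotone on $\mathcal H$. The *threshold* $\bar\mu(Q)$ is the supremum of those $\mu$ for which Algorithm 1 converges weakly to a solution for all problems in $\mathcal M$ and all $x_0$, $\lambda_0$, $\{\xi_n\}$. We define $\bar\mu_{\rm dom}(Q)$ in the same way with $\mathcal M_{\rm dom}$.

The theorem of [5] is stated for uniformly continuous $B$. Our counterexamples in $\mathcal M$ apply to that setting as well, but we claim convergence only for Lipschitz $B$.

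**Theorem 3.3.** *Under Assumption 3.2, if $2\mu\|Q\|_\infty<1$, then the iterates of Algorithm 1 converge weakly to a zero of $A+B$.*

**Proof.** The sum $A+B$ is monotone. If $\varepsilon L<1$, then $x\mapsto J_{\varepsilon A}(v-\varepsilon Bx)$ is a contraction for every $v$. Thus $I+\varepsilon(A+B)$ is onto, and $A+B$ is maximal.

Put $z_n=x_n+e_{n-1}$. Then (3) says that

$$z_n-z_{n+1}=-d_n+e_{n-1}-e_n\in\lambda_n(A+B)x_{n+1}. \tag{7}$$

For any zero $x^*$, monotonicity gives $\langle z_n-z_{n+1},x_{n+1}-x^*\rangle\ge0$. Expanding the squares,

$$\begin{aligned}\|z_{n+1}-x^*\|^2&\le\|z_n-x^*\|^2-\|d_n-e_{n-1}\|^2+\|e_n\|^2\\&\le\|z_n-x^*\|^2-\tfrac12\|d_n\|^2+\|e_{n-1}\|^2+\|e_n\|^2.\end{aligned} \tag{8}$$

By (4), $\lambda_n\ge\min\{\lambda_0,\mu/L\}$ and $\lambda_{n+1}\le\lambda_n+\xi_n$, so $\lambda_n$ has a positive limit. Choose $\mu'>\mu$ with $2\mu'\|Q\|_\infty<1$. For large $n$,

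$$\|e_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|g_n\|\le\mu'\|g_n\|.$$

The vectors $g_0,\dots,g_N$ are the first coefficients of $Q(\zeta)\sum_{n=0}^Nd_n\zeta^n$. Parseval's identity therefore gives

$$\sum_{n=0}^N\|e_n\|^2\le C_0+\mu'^2\|Q\|_\infty^2\sum_{n=0}^N\|d_n\|^2,$$

with $C_0$ independent of $N$. Summing (8), we obtain

$$\big(\tfrac12-2\mu'^2\|Q\|_\infty^2\big)\sum_{n=0}^N\|d_n\|^2\le\|x_0-x^*\|^2+2C_0.$$

Hence $\sum\|d_n\|^2$ and $\sum\|e_n\|^2$ are finite. By (8), $\|z_n-x^*\|$ converges, and so does $\|x_n-x^*\|$. By (7) and Lemma 2.1(i), every weak cluster point of $\{x_n\}$ is a zero. Lemma 2.2 completes the proof. □

The proof does not use $Q(1)=0$. For $Q=1$ it recovers the familiar constant $1/2$ of iteration (1).

### 3.2. Sharpness for variational inequalities

For $Q=1-\zeta$, Theorem 3.3 gives the range $\mu<1/4$. This cannot be enlarged, even for minimizing a smooth convex function over an interval.

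**Theorem 3.4.** *Let $Q=1-\zeta$ and $\mu\ge1/4$, and let $\lambda_0$ and $\{\xi_n\}$ be arbitrary. There is a monotone Lipschitz $B:\mathbb R\to\mathbb R$, strongly monotone if $\mu>1/4$, such that Algorithm 1 with $A=N_{[-1,1]}$ and any $x_0\ge2$ produces $x_n=(-1)^n$ for all $n\ge1$.*

**Proof.** Put $\varepsilon=\min\{1,8-2/\mu\}\in[0,1]$, $k=2(1+\mu)/\lambda_0$ and $\lambda=\mu/k<\lambda_0$. Let $B$ be the odd continuous function that is affine on $[1,2]$ and satisfies

$$Bx=k\varepsilon x\quad(0\le x\le1),\qquad Bx=k(x+1-\varepsilon)\quad(x\ge2).$$

Its slopes lie in $[k\varepsilon,3k]$. For $\sigma=\pm1$,

$$By-B(-\sigma)=k(y+\sigma)\quad\text{whenever }\sigma y\ge2. \tag{9}$$

We claim that for $n\ge1$, with $\sigma=(-1)^n$,

$$x_n=\sigma,\qquad\sigma y_n\ge3,\qquad\sigma e_{n-1}\le-4\mu,\qquad\lambda_n=\lambda.$$

Since $x_0-\lambda_0Bx_0\le-x_0$, we have $x_1=-1$ and $y_1\le-4$. By (9), $\lambda_1=\lambda$ and $e_0=\lambda_0k(x_0+1)\ge4\mu$. This proves the claim for $n=1$.

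If the claim holds for $n$, then

$$\sigma(x_n-\lambda By_n+e_{n-1})\le1-\mu(4-\varepsilon)-4\mu\le-1.$$

Thus $x_{n+1}=-\sigma$ and $y_{n+1}=-3\sigma$. By (9), $\lambda_{n+1}=\lambda$ and $\sigma e_n=\mu(\sigma y_n+1)\ge4\mu$, which is the claim for $n+1$. □

### 3.3. The threshold of a general reflection

We say that $(Q,\mu)$ *fails* in a class if, for every $\lambda_0$ and $\{\xi_n\}$, there are a finite-dimensional problem in that class and a point $x_0$ whose iterates are eventually periodic and do not converge.

A *$\mu$-cycle* of a problem is a nonconstant periodic sequence $\{x_n\}_{n\in\mathbb Z}$ such that, with $y_n$ given by (6) and $e_n=By_n-Bx_{n+1}$,

$$-d_n+e_{n-1}-e_n\in(A+B)x_{n+1},\qquad\|e_n\|=\mu\|g_n\|>0. \tag{10}$$

Such a sequence satisfies (3) and (4) with $\lambda_n\equiv1$. Algorithm 1, however, starts from a constant history, so we first show that a cycle can be reached from such a start.

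**Lemma 3.5.** *If a finite-dimensional problem in $\mathcal M$, or in $\mathcal M_{\rm dom}$, has a $\mu$-cycle, then $(Q,\mu)$ fails in the same class.*

**Proof.** Dividing the operators by a positive constant and multiplying $\lambda_n$ and $\xi_n$ by it leaves the iterates unchanged. We may therefore assume $\lambda_0=1$.

Let $\Lambda=1+\sum\xi_n$ and $n_0=2m+3$. Choose $\theta\in(0,1/\Lambda)$ with $\sum_{j=0}^nq_j\theta^{n-j}\ne0$ for $0\le n<m$. For $n\ge0$, put

$$s_n=\sum_{n\le i<m}\theta^i,\qquad t_n=\sum_{n\le i<n_0}\theta^i.$$

Let $\{x_n\}$ be the cycle and let $R>0$ be large. On $\mathcal H\times\mathbb R^3$ define

$$\hat B(x,s,t,v)=(Bx,0,-\mu v,\mu t),\qquad X_n=(x_n,Rs_n,Rt_n,0)\quad(n\ge0),$$

and put $X_n=X_0$ for $n<0$. From this prescribed sequence compute $Y_n$ by (6) and $\lambda_n$ by (4), using $\hat B$. Define $a_{n+1}$, $n\ge0$, by

$$X_{n+1}+\lambda_na_{n+1}=X_n-\lambda_n\hat BY_n-\lambda_{n-1}(\hat BX_n-\hat BY_{n-1}). \tag{11}$$

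We shall show that the pairs $(X_n,a_n)$ lie in a monotone graph. Superscripts denote components.

First consider the step sizes. The $t$-components cancel in the difference

$$\mu^2\|X_{n+1}-Y_n\|^2-\|\hat BX_{n+1}-\hat BY_n\|^2=\mu^2|X^s_{n+1}-Y_n^s|^2+\delta_n.$$

Here $\delta_n$ is the contribution of the first component. It does not depend on $R$, and it vanishes for $n\ge m$ by (10). For $0\le n<m$, the difference $X^s_{n+1}-Y^s_n$ is a fixed nonzero multiple of $R$. For $n\ge2m$ it is zero. Hence, for large $R$, the quotient in (4) is always at least $1$, and it equals $1$ for $n\ge2m$.

It follows that $1\le\lambda_n\le\Lambda$ for all $n$ and that $\lambda_n=1$ for $n>2m$. Consequently $a_n^x$ is bounded uniformly in $n$ and $R$, and $a_n^x\in Ax_n$ for $n\ge n_0$.

Add the pair $X_\infty=(x^*,0,0,0)$, $a_\infty=-\hat BX_\infty$, where $x^*$ is a zero of $A+B$. Let $1\le i<j\le\infty$. If $i\ge n_0$, then $X_i-X_j$ has only a first component, so $\langle a_i-a_j,X_i-X_j\rangle\ge0$ by monotonicity of $A$.

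Suppose that $i<n_0$. By (11),

$$a^s_{n+1}=R(s_n-s_{n+1})/\lambda_n,\qquad a^t_{n+1}=R(t_n-t_{n+1})/\lambda_n.$$

Both sequences are nonincreasing because $\theta<1/\Lambda$. The $s$-components therefore contribute a nonnegative amount to $\langle a_i-a_j,X_i-X_j\rangle$, and the $t$-components contribute at least $R^2\theta^{2n_0}(1/\Lambda-\theta)$. The remaining contribution is uniformly bounded. So all these inner products are nonnegative for large $R$.

Extend the pairs to a maximal monotone $\hat A$ by Lemma 2.1(ii). Then $X_\infty$ is a zero of $\hat A+\hat B$, and $\operatorname{dom}\hat A\subset\overline{\operatorname{dom}A}\times\mathbb R^3$. Thus $(\hat A,\hat B)$ lies in the same class as $(A,B)$. By (11), Algorithm 1 started at $X_0$ generates $\{X_n\}$. □

We now construct the cycles. From here through Proposition 3.9, $m$ is the exact degree of $Q$. We write

$$G(\zeta)=\zeta Q(\zeta),\qquad\Gamma(\zeta)=(1-\zeta)Q(\zeta)=\sum_{j=0}^{m+1}\gamma_j\zeta^j.$$

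Take a prime $p>3m+2$, and let $\Omega$ be the set of $p$-th roots of unity other than $1$. Let $\nu$ be a probability measure on $\Omega$ with positive masses. Regard $\mathcal H=\mathbb C^\Omega$ as a real Hilbert space with

$$\langle f,h\rangle=\int\frac{\operatorname{Re}(f\bar h)}{|1-\zeta|^2}\,d\nu.$$

Define

$$x_n(\zeta)=\zeta^{-n},\qquad E=\mu\Big(\int|Q|^2d\nu\Big)^{1/2},\qquad e_n=Ed_{n+1}, \tag{12}$$

and let $D$ be multiplication by $E|1-\zeta|^2-(1-\zeta)$.

**Lemma 3.6.** *Suppose that $E>1/2$. Then:*

(i) *$D$ is strongly monotone, $-d_n+e_{n-1}-e_n=Dx_{n+1}$, and $\|e_n\|=\mu\|g_n\|>0$;*

(ii) $\langle e_n,g_n\rangle=E\int\operatorname{Re}G\,d\nu$;

(iii) *$x_0,\dots,x_{p-1}$ are the vertices of a simplex $C$ containing $0$, and $y_0,\dots,y_{p-1}$ are distinct points outside $C$.*

**Proof.** We have $d_n=(1-\zeta)x_{n+1}$, $d_{n+1}=\bar\zeta d_n$, $g_n=Qd_n$ and $\|d_n\|=1$. The multiplier defining $D$ has real part $(E-\frac12)|1-\zeta|^2>0$. These facts give (i) and (ii).

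A combination $\sum_{k=0}^{p-1}c_kx_k$ vanishes exactly when all $c_k$ are equal. So the $x_k$ are affinely independent and have centroid $0$. The barycentric coordinates of $y_n$ are given by

$$y_n=\sum_{j=1}^{m+1}(-\gamma_j)x_{n+1-j}.$$

They sum to $1$, while $\sum j\gamma_j=\Gamma'(1)=0$. Hence one of them is negative, and $y_n\notin C$.

If two of the $y_n$ coincided, the coordinate vector would be invariant under a nontrivial cyclic shift. It would then be constant, since $p$ is prime. This is impossible, because some coordinates vanish. □

**Theorem 3.7.** *Every $Q\in\mathcal R_m$ fails in $\mathcal M_{\rm dom}$ at each $\mu$ with $2\mu\|Q\|_\infty>1$. Consequently,*

$$\bar\mu_{\rm dom}(Q)=\frac1{2\|Q\|_\infty},\qquad\max_{Q\in\mathcal R_m}\bar\mu_{\rm dom}(Q)=\frac12\cos^{m+1}\frac\pi{2m+2}.$$

**Proof.** Take $p$ large and put most of the mass of $\nu$ near a maximum point of $|Q|$, so that $E>1/2$. Let $A=N_C$ and

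$$Bx=Dx+\sum_{n=0}^{p-1}\max\Big\{0,\,1-\frac{\|x-y_n\|}{\delta}\Big\}(e_n+Dg_n).$$

For small $\delta>0$, Lemma 3.6(iii) gives $B=D$ on $C$ and $By_n=Bx_{n+1}+e_n$. The problem lies in $\mathcal M_{\rm dom}$ and has the solution $0$. By Lemma 3.6(i), $\{x_n\}$ is a $\mu$-cycle, so Lemma 3.5 gives failure. The two formulas follow from Theorem 3.3 and Lemma 2.4(ii). □

### 3.4. The barrier for globally monotone operators

The operator $B$ just constructed need not be monotone outside $C$. To obtain a problem in $\mathcal M$, we prescribe $Bx_n=(D+\Theta K)x_n$ and $A=-\Theta K$, with $K$ skew-adjoint and $\Theta$ large. This leaves the values of $A+B$ on the cycle unchanged.

A suitable $K$ exists apart from one algebraic case. Call $Q$ *exceptional* if

$$q_j=1\quad\text{and}\quad q_0+\dots+q_j=0\quad\text{for some }j\ge2.$$

**Lemma 3.8.** *If $Q$ is not exceptional, then in the setting of (12) there is a skew-adjoint linear operator $K$ such that*

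$$\langle Kg_n,x_{n+1}-x_k\rangle>0\quad\text{whenever }k\not\equiv n+1\pmod p. \tag{13}$$

**Proof.** We seek $K$ as multiplication by $i\beta(\zeta)$, with $\beta$ real. For $1\le k<p$,

$$\langle Kg_n,x_{n+1}-x_{n+1-k}\rangle=-\int\frac{\beta(\zeta)}{|1-\zeta|^2}\operatorname{Im}\big[\Gamma(\zeta)\overline{(1-\zeta^k)}\big]\,d\nu .$$

Suppose that no $\beta$ makes these $p-1$ linear forms positive. By Gordan's theorem, a convex combination of the forms vanishes identically. Thus there are $w_k\ge0$ with $\sum w_k=1$ such that, for

$$W(\zeta)=1-\sum_{k=1}^{p-1}w_k\zeta^k,$$

the product $\Gamma\overline W$ is real on $\Omega$. (Functions of this form are the discrete analogues of the multipliers of Zames and Falb [13].) We show that $Q$ must then be exceptional.

*Step 1: $\deg W\le m+1$.* Let $P=\zeta Q/(1-\zeta)=\sum_{i=1}^ma_i\zeta^i$, so that $a_1a_m\ne0$. On $\mathbb T$ we have $\Gamma=-|1-\zeta|^2P$. Since also $W(1)=0$, the product $P\overline W$ is real at all $p$-th roots of unity. Its coefficients, indexed modulo $p$, therefore form an even sequence.

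Let $b$ be the odd $p$-periodic sequence with $b_{\pm i}=\pm\operatorname{sgn}a_i$ for $1\le i\le m$, and with zeros at all other residues. Pairing it with that even sequence gives

$$\sum_kw_k\sum_{i=1}^m\big(|a_i|-a_ib_{i-k}\big)=0.$$

Every term is nonnegative. Hence $w_k>0$ forces $b_{m-k}\ne0$ and $b_{1-k}\ne0$. The first condition gives $k\le2m$. Since $p>3m$, the second then gives $k\le m+1$.

*Step 2: factorization.* The identity

$$\Gamma(\zeta)W(1/\zeta)=\Gamma(1/\zeta)W(\zeta) \tag{14}$$

holds at $p>2m+2$ points, so by Step 1 it holds identically. Comparing coefficients of $\zeta^{m+1}$ shows that $W$ has degree $m+1$ and the same leading coefficient as $\Gamma$.

Let $\ell=\gcd\{k:w_k>0\}$. By the triangle inequality, the only zeros of $W$ in the closed unit disc are the $\ell$-th roots of unity, and they are simple. Thus

$$W(\zeta)=(1-\zeta^\ell)V(\zeta^\ell),$$

where $V(0)=1$ and all zeros of $V$ lie outside the closed disc. Since $W(1/\zeta)\neq0$ for $|\zeta|>1$, identity (14) shows that $V(\zeta^\ell)$ divides $\Gamma$, and hence $Q$.

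Write $Q(\zeta)=Q_0(\zeta)V(\zeta^\ell)$. Comparing leading terms shows that $Q_0$ is monic of degree $\ell-1$. Its coefficients are therefore $q_0,\dots,q_{\ell-1}$. Finally, $Q_0(0)=1$ and $Q_0(1)=0$, which forces $\ell-1\ge2$. So $Q$ is exceptional, with $j=\ell-1$. □

Define $\rho(Q)\ge0$ by

$$\rho(Q)^2=\max\Big\{\int|Q|^2d\nu:\ \nu\text{ a probability measure on }\mathbb T,\ \int\operatorname{Re}G\,d\nu\le0\Big\}.$$

The constraint can be met strictly, because $\operatorname{Re}G$ is a nonzero function with mean zero.

**Proposition 3.9.** *The pair $(Q,\mu)$ fails in $\mathcal M$ in each of the following cases:*

(i) *$Q$ is not exceptional and $2\mu\rho(Q)>1$;*

(ii) *$Q$ is exceptional and $2\mu\sqrt{1+3/(m-1)}>1$.*

**Proof.** (i) Mix a maximizing measure with a small point mass at which $\operatorname{Re}G<0$, and approximate the result on $\Omega$ for a large prime $p$. This gives a measure $\nu$ with positive masses for which $E>1/2$ and $\int\operatorname{Re}G\,d\nu<0$.

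With $K$ from Lemma 3.8, prescribe values at the $2p$ distinct points $x_n,y_n$ by

$$Bx_n=(D+\Theta K)x_n,\qquad By_n=(D+\Theta K)x_{n+1}+e_n.$$

We check that $\langle Bu-Bu',u-u'\rangle>0$ for each of the four kinds of pairs when $\Theta$ is large.

- For $(x_j,x_k)$, this holds because $D$ is strongly monotone and $K$ is skew.
- For $(y_n,x_{n+1})$, the inner product is $-\langle e_n,g_n\rangle>0$, by Lemma 3.6(ii).
- For $(y_n,x_k)$ with $k\not\equiv n+1$, put $h=x_{n+1}-x_k$. By (13), the coefficient of $\Theta$ is $\langle Kh,h-g_n\rangle=\langle Kg_n,h\rangle>0$.
- For $(y_n,y_k)$, put $h=x_{n+1}-x_{k+1}$. By (13), the coefficient of $\Theta$ is $\langle Kg_n,h\rangle+\langle Kg_k,-h\rangle>0$.

Lemma 2.3 extends these values to a Lipschitz, strongly monotone $B$. Let $A=-\Theta K$. Then $A+B$ is continuous and strongly monotone, so it has a zero. By Lemma 3.6(i), $\{x_n\}$ is a $\mu$-cycle, and Lemma 3.5 applies.

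(ii) For the index $j$ in the definition, $q_0=q_j=1$ and $q_1+\dots+q_{j-1}=-2$. By the Cauchy–Schwarz inequality, $\sum q_i^2\ge2+4/(m-1)$. The mean of $(\operatorname{Im}G)^2$ over the $(2m+4)$-th roots of unity is $\frac12\sum q_i^2$, and $\operatorname{Im}G(\pm1)=0$. Hence

$$\|\operatorname{Im}G\|_\infty^2\ge\frac{m+2}{m+1}\cdot\frac{m+1}{m-1}=1+\frac3{m-1}.$$

As $\operatorname{Im}G(\bar\zeta)=-\operatorname{Im}G(\zeta)$, there is a root of unity $\zeta$ with $2\mu\operatorname{Im}G(\zeta)>1$.

On $\mathcal H=\mathbb C$, let $Bx=i\mu x$ and $x_n=\zeta^{-n}$. Then $e_n=-i\mu\Gamma(\zeta)x_{n+1}$, and $-d_n+e_{n-1}-e_n=\tau x_{n+1}$ with

$$\tau=-(1-\zeta)-i\mu|1-\zeta|^2G(\zeta),\qquad\operatorname{Re}\tau=|1-\zeta|^2\big(\mu\operatorname{Im}G(\zeta)-\tfrac12\big)>0.$$

So $Ax=(\tau-i\mu)x$ is maximal monotone and $\{x_n\}$ is a $\mu$-cycle. Lemma 3.5 applies again. □

It remains to estimate $\rho(Q)$. The second bound below shows that the constraint on $\nu$ costs nothing at order $1/m$.

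**Lemma 3.10.** *Every $Q\in\mathcal R_m$ satisfies $\rho(Q)^2\ge1+1/m$. For $m\ge2$ it also satisfies*

$$\rho(Q)^2\ge M_m^2-C_1m^{-3/2}\log m,$$

*where $C_1$ is an absolute constant.*

**Proof.** Write $\rho=\rho(Q)$ and $\eta=\sum_{j\ge1}q_j^2$. Normalized arc length is an admissible measure, so $\rho^2\ge1+\eta$. Since $\sum_{j\ge1}q_j=-1$, we have $\eta\ge1/m$.

For the second bound we may assume $\rho\le M_m$. The pairs $(\int\operatorname{Re}G\,d\nu,\int|Q|^2d\nu)$ form a compact convex subset of $\mathbb R^2$, and the constraint is strictly feasible. Lagrange duality therefore gives $c\ge0$ such that

$$h:=\rho^2+2c\operatorname{Re}G-|Q|^2\ge0\quad\text{on }\mathbb T.$$

The Fourier coefficients of $h$ satisfy $|\hat h_k|\le\hat h_0$, and

$$\hat h_0=\rho^2-1-\eta,\qquad\hat h_1=c-q_1-\sum_{j\ge1}q_jq_{j+1},\qquad\hat h_m=cq_{m-1}-q_m.$$

Let $\varepsilon=M_m^2-1=O(1/m)$. Then $\hat h_0+\eta\le\varepsilon$, whence

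$$c\le\varepsilon+\sqrt\varepsilon=O(m^{-1/2}),\qquad|q_m|\le\varepsilon+c\sqrt\varepsilon=O(1/m).$$

The inequality $h\ge0$ also gives $\|Q\|_\infty\le\rho+2c=O(1)$. Applying Lemma 2.4(i) with $F=G$, we get

$$\sum_j\omega_j\operatorname{Re}G(\zeta_j)\le M_m|q_m|+\|Q\|_\infty\sum_j\omega_j|1-\sigma_j|=O(m^{-1}\log m).$$

Finally, (5) with $F=Q$, the Cauchy–Schwarz inequality and $h\ge0$ yield

$$M_m^2\le\sum_j\omega_j|Q(\zeta_j)|^2\le\rho^2+2c\sum_j\omega_j\operatorname{Re}G(\zeta_j)\le\rho^2+O(m^{-3/2}\log m).\qquad\square$$

Let $\bar\mu_m=\sup_{Q\in\mathcal R_m}\bar\mu(Q)$ be the best threshold in $\mathcal M$ for memory $m$.

**Theorem 3.11.** *Every $Q\in\mathcal R_m$ fails in $\mathcal M$ at each $\mu>\frac12\sqrt{m/(m+1)}$. In particular, every reflection has threshold below $1/2$. Moreover, as $m\to\infty$,*

$$0\le\bar\mu_m-\frac12\cos^{m+1}\frac\pi{2m+2}=O(m^{-3/2}\log m),$$

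*and hence*

$$\bar\mu_m=\frac12-\frac{\pi^2}{16m}+O(m^{-3/2}\log m).$$

**Proof.** The bound in Proposition 3.9(ii) only improves when $\deg Q<m$, so it applies to every exceptional $Q\in\mathcal R_m$. The first assertion follows from Proposition 3.9 and the first bound in Lemma 3.10.

Theorem 3.3, applied to $Q_m^\star$, gives $\bar\mu_m\ge1/(2M_m)$. If $Q$ is not exceptional, Proposition 3.9(i) and Lemma 3.10 give

$$\bar\mu(Q)\le\frac1{2\rho(Q)}\le\frac1{2M_m}+O(m^{-3/2}\log m),$$

uniformly in $Q$. For exceptional $Q$, note that $M_m^2=1+\pi^2/(4m)+O(m^{-2})$ is less than $1+3/(m-1)$ for large $m$. Proposition 3.9(ii) then gives $\bar\mu(Q)\le1/(2M_m)$. □

## 4. Examples

**Example 4.1** (the best reflection of memory two). Lemma 2.4 gives $Q_2^\star=1-\frac23\zeta-\frac13\zeta^2$ and $M_2^2=64/27$. The corresponding reflection is

$$y_n=\tfrac13(5x_n-x_{n-1}-x_{n-2}).$$

By Theorem 3.3, it is admissible for $\mu<3\sqrt3/16$. We show that no reflection of memory two does better in $\mathcal M$.

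Every $Q\in\mathcal R_2$ has the form $(1-\zeta)(1+c\zeta)$ with $c\in\mathbb R$. Evaluate it at the following point of $\mathbb T$.

| Range of $c$ | $\operatorname{Re}\zeta$ | $\operatorname{Re}G(\zeta)$ | $\lvert Q(\zeta)\rvert^2$ |
|---|---|---|---|
| $c\le0$ | $-1$ | $-2(1-c)$ | $4(1-c)^2$ |
| $0\le c\le3/11$ | $-1/2$ | $-3c/2$ | $3(1-c+c^2)$ |
| $c\ge3/11$ | $-1/3$ | $4(3-11c)/27$ | $\frac83(1-\frac23c+c^2)$ |

In each row, $\operatorname{Re}G\le0$ and $|Q|^2\ge64/27$. Point masses therefore give $\rho(Q)\ge M_2$. The only exceptional polynomial has $c=-1$, and its threshold is at most $1/4$ by Proposition 3.9(ii). Proposition 3.9(i) now gives $\bar\mu_2=3\sqrt3/16$.

**Example 4.2** (polynomial extrapolation). Extrapolating by the polynomial through the last $m+1$ iterates corresponds to $Q=(1-\zeta)^m$. Theorem 3.3 covers $\mu<2^{-m-1}$.

For $\mu\ge2^{-m-1}$, take $C=[-1,1]$, $A=N_C$ and $B=k(I-P_C)$ with $k=\mu2^m/(2^m-1)$. The sequence $x_n=(-1)^n$ has $g_n=2^{m+1}x_{n+1}$ and $e_n=-\mu g_n$. Hence

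$$-d_n+e_{n-1}-e_n=(2^{m+2}\mu-2)x_{n+1}\in(A+B)x_{n+1},$$

so it is a $\mu$-cycle. By Lemma 3.5, the exact range in $\mathcal M$ is $\mu<2^{-m-1}$. Using extra memory to raise the order of extrapolation thus halves the range each time, whereas the reflections $Q_m^\star$ enlarge it.

**Table 1.** The best threshold in $\mathcal M$. Bounds are rounded outward.

| $m$ | 1 | 2 | 3 | 5 | 9 |
|---|---|---|---|---|---|
| $\bar\mu_m$ | $1/4$ | $3\sqrt3/16\approx0.325$ | $[0.364,\,0.434]$ | $[0.406,\,0.457]$ | $[0.441,\,0.475]$ |

**Remark 4.3.** Taking $\xi_n=0$ and $\mu=\lambda_0L$ in Theorem 3.3 gives convergence for constant steps with $\lambda L<1/(2\|Q\|_\infty)$. Our sharpness statements concern rule (4) only. In the nonlinear counterexamples $\lambda_nL$ may exceed $\mu$, so they do not determine the largest constant step size.

## 5. Conclusion

For monotone Lipschitz problems, the range $\mu<1/5$ of the perturbed reflected forward–backward algorithm extends to $\mu<1/4$ and no further. Longer reflections bring the threshold arbitrarily close to $1/2$ with the same number of operator evaluations. None reaches $1/2$, and the smallest possible loss for memory $m$ is asymptotic to $\pi^2/(16m)$. We have not determined the exact value of $\bar\mu_m$ for $m\ge3$, the behaviour of a general reflection at its threshold, or the sharp constant step size.
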